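\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks,linkcolor=black,citecolor=black,urlcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\BMM}{\hat{\theta}_{\textnormal{BMM}}}
\newcommand{\SM}{\overline{\theta}}
\newcommand{\data}{\hat{\bm{\theta}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\DeclareMathOperator{\med}{median}
\DeclareMathOperator{\Dir}{Dir}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{An Elementary Analysis of the Bayesian Median of Means}}
\author{Claude}
\date{Autonomous unpublished manuscript}
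\maketitle

\begin{abstract}
\noindent\textbf{\textsf{Abstract:}}\,\, The Bayesian median of means aggregates $n$ unbiased estimates by taking the median of Dirichlet-weighted averages of them. Orenstein's main result on this estimator says that, under a finite third moment, the median of such an average is a skewness-corrected sample mean, and that the estimator has squared bias $O(1/n^2)$ and variance $O(1/n)$. This paper gives a short, self-contained proof of both statements. They follow from replacing $\sin A$ by $A$ in a classical integral formula. No Edgeworth expansion, Berry--Esseen bound, density formula or Laplace approximation is needed. The argument also allows the Dirichlet parameter to vary with $n$, and yields a finite-sample bias bound for any number of Dirichlet draws.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose independent, identically distributed estimates $\hat\theta_1,\ldots,\hat\theta_n$, with mean $\theta$ and variance $\sigma^2$, are to be merged into one estimate of $\theta$. Their average $\SM$ is unbiased, but a few extreme values can pull it far from the target. As a remedy, \cite{orenstein} proposed the \emph{Bayesian median of means}. For a parameter $\alpha>0$ and a number of draws $J$, it is computed as follows:
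\begin{enumerate}
\item generate weight vectors $\mathbf p^{(1)},\ldots,\mathbf p^{(J)}\sim\Dir_n(\alpha,\ldots,\alpha)$, independently of each other and of the data $\data=(\hat\theta_1,\ldots,\hat\theta_n)$;
\item form the weighted averages $Y_j=\sum_{i=1}^n p_i^{(j)}\hat\theta_i$;
\item return their sample median, $\BMM$.
\end{enumerate}
Write $Y$ for a generic $Y_j$, and denote the sample variance and skewness by
\[
s^2=\frac1n\sum_{i=1}^n(\hat\theta_i-\SM)^2,\qquad
\gamma=\frac1{ns^3}\sum_{i=1}^n(\hat\theta_i-\SM)^3,
\]
with $\gamma=0$ if $s=0$. The main result of \cite{orenstein} (Proposition 22 and Corollary 23, in Section 4.2.3 there) assumes $\E[|\hat\theta_1|^3]<\infty$ and has two parts. First, almost surely,
\begin{equation}\label{eq:expansion}
\med(Y\mid\data)=\SM-\frac13\,\frac{s\gamma}{n\alpha+2}+o\left(\frac1{n\alpha}\right).
\end{equation}
Second, when $\alpha=1$ and $J=n$,
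\begin{equation}\label{eq:rates}
\E[\BMM]=\theta+O\left(\frac1n\right),\qquad \V[\BMM]=O\left(\frac1n\right).
\end{equation}

Both parts are proved below under the same assumption, as Proposition \ref{prop:expansion} and Corollary \ref{cor:rates}. The idea is that $Y\le t$ exactly when a linear combination of independent Gamma variables is nonpositive. The probability of this event is $1/2$ plus an integral of the sine of a sum of arctangents. For $t$ near $\SM$ that sum is small, so the sine can be dropped. The skewness correction in \eqref{eq:expansion}, including its factor $1/3$, then comes from the cubic term of $\arctan v=v-v^3/3+\cdots$.

\begin{example}[Binary data]
If every $\hat\theta_i$ is $0$ or $1$, and both values occur, then $Y$ is conditionally $\text{Beta}(a,b)$ with $a=n\alpha\SM$ and $b=n\alpha(1-\SM)$. Here $s\gamma=1-2\SM$. The approximation to the Beta median in \cite{kerman} is
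\[
\frac{a-1/3}{a+b-2/3}=\SM-\frac13\,\frac{1-2\SM}{n\alpha-2/3},
\]
which differs from the explicit terms of \eqref{eq:expansion} by $O((n\alpha)^{-2})$.
\end{example}

\textbf{Paper structure.} Section \ref{sec:related} describes the original proof and the sources of the tools used here. Section \ref{sec:weighted} bounds a sample median using Chebyshev's inequality. Section \ref{sec:bmm} derives the one analytic estimate required, Lemma \ref{lem:cdf}, and deduces \eqref{eq:expansion} and \eqref{eq:rates}. Section \ref{sec:conclusion} concludes.

\section{Related Work}\label{sec:related}

In \cite{orenstein}, formula \eqref{eq:expansion} is obtained by inverting the Edgeworth expansion for the Bayesian bootstrap mean of \cite{weng}, which is cited and carries the analytic difficulty. To reach \eqref{eq:rates}, this is combined with Laplace approximations for the moments of a sample median, which involve the conditional density of $Y$ and its derivative. The remainders in both steps depend on the data, so averaging them over the data requires an integrable bound, and none is supplied there. Below, Lemma \ref{lem:cdf} takes the place of both the Edgeworth expansion and the density, Lemma \ref{lem:median} takes the place of the Laplace approximations, and the averaging is carried out in full.

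Corrections of the form \eqref{eq:expansion} are classical for sums of independent, identically distributed variables; see \cite{haldane} and \cite{hall}. For Dirichlet-weighted sums, \cite{belomestny} prove two-sided Gaussian-type tail bounds by complex analysis of the density. Those bounds require large Dirichlet parameters at the two extreme points of the support, and so do not give \eqref{eq:expansion}.

The exact formula \eqref{eq:imhof} on which this paper rests is not new. It is the inversion formula of \cite{gurland} and \cite{gilpelaez}, in the arctangent form that \cite{imhof} gave for weighted sums of chi-square variables. Inversion formulas were used to find exact laws of Dirichlet means, and of more general random means, in \cite{rgd} and \cite{rlp}. Expanding a characteristic function under an integral is also the classical route to Edgeworth expansions. The saving here is that only thresholds near $\SM$ matter and that the modulus has a single integrable bound, valid at all frequencies. There is therefore no smoothing inequality, no splitting of the frequency range and no expansion of a random denominator. Finally, the binomial count in Lemma \ref{lem:median} is the standard device for analyzing a median of means; see \cite{devroye}, and also \cite{orenstein}.

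\section{Median of Weighted Means}\label{sec:weighted}

Given the data, the $Y_j$ are iid. The next lemma, which does not depend on the law of the weights, will be applied to their standardized versions. It says that a sample median stays near zero if both tail probabilities fall below $1/2$ at a linear rate. For even $J$, any convention that picks a point between the two middle observations is allowed.

\begin{lemma}\label{lem:median}
Let $M$ be the sample median of $J$ iid copies $W_1,\ldots,W_J$ of a random variable $W$ with $\E[W^2]\le1$. Then $\E[M^2]\le2$. If in addition $a\ge0$ and $0<\kappa\le1/8$ are such that
\[
\max\left(P[W>z],\,P[W<-z]\right)\le\frac12-\kappa z\qquad\text{whenever } a\le z\le2,
\]
then $\E[|M|]\le a+2/(\kappa\sqrt J)$.
\end{lemma}

\begin{proof}
At least half of the $W_j$ satisfy $|W_j|\ge|M|$. Hence $M^2\le\frac2J\sum_jW_j^2$, which gives the first claim.

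Let $z>a$ and $q=P[W>z]$. If $z\le2$ then $q\le1/2-\kappa z$, and if $z>2$ then $q\le z^{-2}<1/4$. The event $M>z$ forces at least half of the $W_j$ above $z$, so in both cases Chebyshev's inequality gives
\[
P[M>z]\le P\left[\text{Bin}(J,q)\ge\frac J2\right]\le\frac{q}{J(1/2-q)^2}\le\frac1{2J\kappa^2z^2}.
\]
The same bound holds for $P[M<-z]$. Therefore
\[
\E[|M|]\le a+\int_0^\infty\min\left(1,\frac1{J\kappa^2z^2}\right)dz=a+\frac2{\kappa\sqrt J}.\qedhere
\]
\end{proof}

\section{Bayesian Median of Means}\label{sec:bmm}

Until Corollary \ref{cor:rates}, the data are held fixed, and $P$ and $\E$ applied to functions of the weights are conditional on the data. If $s=0$ then $Y=\BMM=\SM$, so assume $s>0$. Angle brackets denote averages over $i$, as in $\av{x^2}=\frac1n\sum_ix_i^2$. Put
\[
N=n\alpha,\qquad x_i=\frac{\hat\theta_i-\SM}{s},\qquad \beta=\av{|x|^3},\qquad L=\frac{\beta}{\sqrt N}.
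\]
Then $\av x=0$, $\av{x^2}=1$, $\av{x^3}=\gamma$ and $1\le\beta\le\max_i|x_i|\le\sqrt n$.

\subsection{Conditional Moments and Distribution of $Y$}

Standardize $Y$ as
\[
W=\frac{\sqrt N}{s}(Y-\SM)=\sqrt N\sum_{i=1}^np_ix_i.
\]
Dirichlet weights have means $1/n$ and covariances $(n\I_{[i=k]}-1)/(n^2(N+1))$, so $\E[W]=0$ and $\E[W^2]=N/(N+1)\le1$.

To study $P[W\le z]$, center the data at the threshold by setting $b_i=x_i-z/\sqrt N$. If $|z|\le1$ and $L\le1$, then $|b_i-x_i|\le L\le1$, and so
\begin{equation}\label{eq:b}
\av b=-\frac z{\sqrt N},\qquad \av{b^2}=1+\frac{z^2}N\in[1,2],\qquad \av{|b|^3}\le4(\beta+1)\le8\beta.
\end{equation}
Next, write
\[
\arctan v=v-v^3g(v),\qquad g(v)=\int_0^1\frac{r^2}{1+r^2v^2}\,dr,
\]
where $g$ is continuous and $0<g\le g(0)=1/3$. For $u>0$, define
\[
R(u)=\prod_{i=1}^n\left(1+\frac{u^2b_i^2}N\right)^{-\alpha/2},\qquad
H(u)=\av{b^3\,g\left(\frac{ub}{\sqrt N}\right)}.
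\]
Both functions depend on $z$ through the $b_i$.

\begin{lemma}\label{lem:cdf}
If $|z|\le1$ and $L\le1/64$, then
\begin{equation}\label{eq:bounds}
|H(u)|\le3\beta,\qquad e^{-u^2}\le R(u)\le\left(1+\frac{u^2}{16}\right)^{-4},
\end{equation}
and, with an absolute implied constant,
\begin{equation}\label{eq:cdf}
P[W\le z]=\frac12+\frac1\pi\int_0^\infty\left(z+\frac{u^2H(u)}{\sqrt N}\right)R(u)\,du+O(z^2+L^2).
\end{equation}
\end{lemma}

\begin{proof}
The bound on $H$ and the lower bound on $R$ follow from \eqref{eq:b}, using $0<g\le1/3$ and $1+y\le e^y$. For the upper bound on $R$, note that for every real $v$,
\[
\log(1+u^2v^2)\ge16v^2(1-4|v|)\log(1+u^2/16).
\]
Indeed, for $|v|\le1/4$ concavity of the logarithm gives this even without the factor $1-4|v|$, and for $|v|>1/4$ the right side is negative. Take $v=b_i/\sqrt N$, multiply by $\alpha/2$ and sum over $i$. Since $\av{b^2}-4\av{|b|^3}/\sqrt N\ge1-32L\ge1/2$, the result is $-\log R(u)\ge4\log(1+u^2/16)$.

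Now represent $p_i=G_i/\sum_kG_k$ with $G_i$ iid $\text{Gamma}(\alpha,1)$. Then $W\le z$ if and only if $S=N^{-1/2}\sum_ib_iG_i\le0$. Also $P[S=0]=0$, because some $b_i$ is nonzero. From
\[
\E[e^{\mathrm ivG_1}]=(1-\mathrm iv)^{-\alpha}=(1+v^2)^{-\alpha/2}e^{\mathrm i\alpha\arctan v}
\]
it follows that $\E[e^{\mathrm iuS}]=R(u)e^{-\mathrm iA(u)}$, where
\[
A(u)=-N\av{\arctan\frac{ub}{\sqrt N}}=zu+\frac{u^3H(u)}{\sqrt N}.
\]
As $T\to\infty$, the integral $\int_0^T\sin(uS)\,du/u$ converges boundedly to $\frac\pi2\sign S$. Take expectations, using Fubini's theorem on $[0,T]$, where the integrand is at most $|S|$ in absolute value. This gives
\begin{equation}\label{eq:imhof}
P[W\le z]=\frac12-\frac12\E[\sign S]=\frac12+\frac1\pi\int_0^\infty\frac{\sin A(u)}u\,R(u)\,du.
\end{equation}
Finally, $|\sin A(u)-A(u)|\le A(u)^2\le2z^2u^2+18L^2u^6$, and by \eqref{eq:bounds} the integral $\int_0^\infty(u+u^5)R(u)\,du$ is at most an absolute constant. Replacing $\sin A$ by $A$ in \eqref{eq:imhof} therefore yields \eqref{eq:cdf}.
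\end{proof}

\subsection{Theoretical Guarantees}

Formula \eqref{eq:cdf} is used twice. Bounding its integrand gives a finite-sample guarantee, and passing to the limit in its integrand gives \eqref{eq:expansion}.

\subsubsection{Finite-sample bounds}

\begin{proposition}\label{prop:finite}
There is an absolute constant $C$ such that, for all data with $s>0$, all $\alpha>0$ and all $J\ge1$,
\[
\E\left[|\BMM-\SM|\;\middle|\;\data\right]\le C\left(\frac{s\beta}{N}+\frac s{\sqrt{NJ}}\right),\qquad
\E\left[(\BMM-\SM)^2\;\middle|\;\data\right]\le\frac{2s^2}{N}.
\]
\end{proposition}

\begin{proof}
Since $\frac1\pi\int_0^\infty e^{-u^2}du\ge\frac14$, Lemma \ref{lem:cdf} provides an absolute constant $C_0\ge1$ such that
\[
P[W>z]\le\frac12-\frac z4+C_0(z^2+L)\qquad\text{if } 0\le z\le1\text{ and }L\le\frac1{64}.
\]
Let $\delta=1/(24C_0)$, and suppose $L/\delta^2\le z\le2$. Then $L\le2\delta^2\le1/64$ and $\delta z\le1$, so
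\[
P[W>z]\le P[W>\delta z]\le\frac12-\frac{\delta z}4+3C_0\delta^2z=\frac12-\frac{\delta z}8.
\]
Changing the sign of the data gives the same bound for $P[W<-z]$. Now apply Lemma \ref{lem:median}, with $a=L/\delta^2$ and $\kappa=\delta/8$, to $M=\sqrt N(\BMM-\SM)/s$.
\end{proof}

\subsubsection{Asymptotic approximation}

\begin{proposition}\label{prop:expansion}
Let $\hat\theta_1,\hat\theta_2,\ldots$ be iid with $\E[|\hat\theta_1|^3]<\infty$. For almost every realization of this sequence, and for any choice of the conditional median,
\[
\med(Y\mid\data)=\SM-\frac13\,\frac{s\gamma}{n\alpha+2}+o\left(\frac1{n\alpha}\right)
\]
along every sequence of pairs $(n,\alpha)$ with $n\alpha\to\infty$. This includes $n\to\infty$ with $\alpha$ fixed, and $\alpha\to\infty$ with $n$ fixed.
\end{proposition}

\begin{proof}
The remainder vanishes when $s=0$, so assume $\sigma>0$ and consider only those $n$ with $s>0$. By the Strong Law of Large Numbers, almost surely $\SM\to\theta$, $s\to\sigma$, and
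\[
\frac1n\sum_{i=1}^n|\hat\theta_i|^3\,\I_{[|\hat\theta_i|>k]}\longrightarrow\E\left[|\hat\theta_1|^3\,\I_{[|\hat\theta_1|>k]}\right]\qquad\text{for every integer }k\ge0
\]
as $n\to\infty$. Fix such a realization. The averages on the left decrease in $k$ and vanish for large $k$ when $n$ is fixed, and their limits tend to zero with $k$. Hence they tend to zero as $k\to\infty$, uniformly in $n$. Since $|x_i|\le D(1+|\hat\theta_i|)$ for some $D$ independent of $n$ and $i$, it follows that $\beta$ and $\gamma$ are bounded and that
\begin{equation}\label{eq:ui}
\lim_{k\to\infty}\ \sup_n\av{|x|^3\,\I_{[|x|>k]}}=0.
\end{equation}

Fix a real $\varepsilon\ne0$, take $z=(\varepsilon-\gamma/3)/\sqrt N$, and let $N\to\infty$. Both $z$ and $L$ are $O(N^{-1/2})$, so Lemma \ref{lem:cdf} eventually applies. Moreover, for each $u>0$,
\begin{equation}\label{eq:limits}
R(u)\to e^{-u^2/2},\qquad H(u)-\frac\gamma3\to0.
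\end{equation}
The first limit holds because $v^2-|v|^3\le\log(1+v^2)\le v^2$ and \eqref{eq:b} give $u^2-8Lu^3\le-2\log R(u)\le u^2(1+1/N)$. For the second, note that $\av{b^3}-\gamma=-3z/\sqrt N-(z/\sqrt N)^3\to0$. Also, since $|b_i|\le|x_i|+1$, for each $k\ge1$,
\[
\left|H(u)-\frac{\av{b^3}}3\right|\le8\beta\sup_{|v|\le u(k+1)/\sqrt N}|g(v)-g(0)|+\frac83\av{|x|^3\,\I_{[|x|>k]}}.
\]
The first term tends to zero for fixed $k$, and the second is small for large $k$ by \eqref{eq:ui}.

Multiply \eqref{eq:cdf} by $\sqrt N$. By \eqref{eq:limits} and dominated convergence, with the domination supplied by \eqref{eq:bounds},
\begin{align*}
\sqrt N\left(P[W\le z]-\frac12\right)
&=\frac1\pi\int_0^\infty\left(\varepsilon+\frac\gamma3(u^2-1)\right)e^{-u^2/2}\,du+o(1)\\
&=\frac\varepsilon{\sqrt{2\pi}}+o(1).
\end{align*}
Thus $P[W\le z]-1/2$ eventually has the sign of $\varepsilon$. So for each $\varepsilon>0$, all medians of $W$ eventually lie between $(-\gamma/3-\varepsilon)/\sqrt N$ and $(-\gamma/3+\varepsilon)/\sqrt N$. Since $Y=\SM+sW/\sqrt N$ and $s$ is bounded,
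\[
\med(Y\mid\data)=\SM-\frac{s\gamma}{3N}+o\left(\frac1N\right).
\]
Replacing $3N$ by $3(N+2)$ changes the right side by only $O(N^{-2})$.
\end{proof}

The bias and variance follow by averaging Proposition \ref{prop:finite} over the data.

\begin{corollary}\label{cor:rates}
Let $\hat\theta_1,\hat\theta_2,\ldots$ be iid with mean $\theta$, variance $\sigma^2$ and $\E[|\hat\theta_1|^3]<\infty$. There is a constant $K$, depending only on the law of $\hat\theta_1$, such that for all $n$, $\alpha$ and $J$,
\begin{gather*}
\left|\E[\BMM]-\theta\right|\le\E\left[|\BMM-\SM|\right]\le K\left(\frac1{n\alpha}+\frac1{\sqrt{n\alpha J}}\right),\\
\V[\BMM]\le\frac{2\sigma^2}n+\frac{4\sigma^2}{n\alpha}.
\end{gather*}
In particular, \eqref{eq:rates} holds when $\alpha=1$ and $J=n$. In that case, also $\E[\BMM\mid\data]=\SM+O(1/n)$ and $\V[\BMM\mid\data]=O(1/n)$ almost surely.
\end{corollary}

\begin{proof}
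The case $\sigma=0$ is trivial, so let $\sigma>0$, and set $\beta=0$ when $s=0$. The conditional statements follow from Proposition \ref{prop:finite}, since $s$ and $\beta$ were just seen to be almost surely bounded. The same proposition and $\E[s^2]\le\sigma^2$ give
\[
\V[\BMM]\le2\E[(\SM-\theta)^2]+2\E[(\BMM-\SM)^2]\le\frac{2\sigma^2}n+\frac{4\sigma^2}{n\alpha}.
\]

For the bias, $\E[\SM]=\theta$ and $\E[s]\le\sigma$, so it only remains to bound $\E[s\beta]$ uniformly in $n$. Let $Z_i=\min((\hat\theta_i-\theta)^2,1)$ and $c=\E[Z_1]/3>0$. Because $s^2\ge\av Z-(\SM-\theta)^2$, Chebyshev's inequality gives
\[
P[s^2<c]\le P[\av Z<2c]+P[(\SM-\theta)^2>c]\le\frac1{nc^2}+\frac{\sigma^2}{nc}.
\]
If $s^2\ge c$ then $s\beta\le\frac1{cn}\sum_i|\hat\theta_i-\SM|^3$, and otherwise $s\beta\le\sqrt{cn}$. By Minkowski's inequality, $\E[|\hat\theta_i-\SM|^3]\le8\E[|\hat\theta_1|^3]$. Hence
\[
\E[s\beta]\le\frac8c\,\E[|\hat\theta_1|^3]+\sqrt{cn}\,P[s^2<c]=O(1).\qedhere
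\]
\end{proof}

\noindent\textbf{The squared bias is negligible.} To compare squared bias with variance, a lower bound on the variance is also needed. Let $\sigma>0$, $\alpha=1$ and $J=n$. Corollary \ref{cor:rates} gives $\sqrt n\,\E[|\BMM-\SM|]\to0$, so the Central Limit Theorem for $\SM$ implies $\sqrt n(\BMM-\E[\BMM])\Rightarrow N(0,\sigma^2)$. By Fatou's lemma, $\liminf_n n\V[\BMM]\ge\sigma^2$. The ratio of squared bias to variance is therefore $O(1/n)$.

\medskip

\noindent\textbf{Comparison with the sample mean.} The discussion after Corollary 23 in \cite{orenstein} suggests that \eqref{eq:rates} guarantees a smaller mean squared error than that of $\SM$ for large $n$. This is not part of the stated result, and it does not hold for every law. For Normal data, $\BMM-\SM$ is a function of the weights and the residuals $\hat\theta_i-\SM$, and so is independent of $\SM$. Then $\E[(\BMM-\theta)^2]=\sigma^2/n+\E[(\BMM-\SM)^2]\ge\sigma^2/n$.

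\section{Conclusion}\label{sec:conclusion}

The skewness expansion and the bias and variance rates for the Bayesian median of means all follow from one linearized inversion formula, together with dominated convergence, Chebyshev's inequality and the Strong Law of Large Numbers. The expansion needs only a third moment and $n\alpha\to\infty$. The bias bound holds for every $n$, $\alpha$ and $J$, with no assumption on the density of $Y$ or on the uniqueness of its median. A natural next step is to keep further terms of the sine and the arctangent, in order to compare the mean squared errors of $\BMM$ and $\SM$ at second order.

\end{document}
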